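# The Revenue Cost of Product Variety with Stochastic Supply and Flexible Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller receives goods of $k$ ordered varieties at random over $T$ periods and sells them to impatient consumers, whose valuations and nested flexibility levels are private. We ask how far the optimal mechanism falls below its deterministic (fluid) revenue bound when $k$ is large. We study stationary markets with one consumer per period, Bernoulli supply, arrival rates of order $1/k$ for every level and variety, smooth strongly concave revenue curves, and hazard rates ordered by flexibility. Let $\sigma$ be the range of the fluid shadow prices, $\kappa=\min(k,T)$ and $m=(\sigma^2T)^{1/3}$. We prove that the loss is at most of order
$$\log T\,\log^{5/2}(e\kappa)+\min(\kappa,m)\big(1+|\log(\kappa/m)|\big).$$
We prove a matching lower bound, valid even for a clairvoyant seller, when fluid demand equals supply for each variety and the shadow prices are equal or evenly spread. In particular, if $k=T$ and such a market has equal shadow prices, the loss is $\Theta(\log^{7/2}T)$. The worst loss in the class, over all $k$, is $\Theta(T^{1/3}\log T)$.

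## I. Introduction

Suppose that a monopolist rents out computing instances, or frequency bands, as they become free. The units come in $k$ sizes, and each client needs one unit of at least a certain size, immediately. If supply and demand arrived at their average rates, one fixed price for each size would be optimal. With random arrivals the seller earns less. It turns clients away while holding units that are too small for them, it gives large units to clients who do not need them, and it distorts its prices to make both events rarer.

Navabi and Nayyar [1] characterized the revenue-maximizing mechanism for such a market by a dynamic program with a $k$-dimensional supply state. Their characterization leaves open how much the mechanism earns. We ask the following question: *if the same supply and demand are divided into more and more varieties, how much more revenue does randomness destroy?*

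Running each variety as its own market suggests a loss of order $k\log T$. The truth can be far smaller. Take uniform valuations, equally likely flexibility levels, and supply rate $1/(4k)$ for each variety. We show that the optimal revenue is
$$\tfrac{3}{16}T-\Theta\big(\log T\,\log^{5/2}k\big),\qquad 2\le k\le T .$$
This is a special case of Theorem 1. That theorem bounds the loss in every market satisfying Assumption 1, and gives its exact order in the balanced, evenly graded markets of Definition 1.

The exponent comes from combining the features of the model in [1]. A consumer can use a good exactly when the good arrived no later than she did and its variety index is no larger than her flexibility level. Feasibility is therefore a dominance relation in the plane of time and variety, and a shortage can occur under any staircase in that plane. When shadow prices are equal, the plane splits into about $\log T\log k$ geometric rectangles. Protecting a typical rectangle against all its staircases costs about $\log^{3/2}k$.

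The main difficulty is to pay no more than this online. A union bound over the rectangles would introduce an extra factor $\log T$ for small $k$. Moreover, the seller can influence only demand, although supply is equally noisy. We overcome both obstacles with a feedback inequality for arbitrary convex Lipschitz penalties (Lemma 5).

### A. Prior Work

*1) Mechanisms for Flexible Consumers:* The model, its reduction to virtual valuations following Myerson [2], and the rule of giving each consumer the least versatile acceptable good come from [1]. The structure of optimal upgrading policies is studied in [3], [4]. Our subject is the size of the optimal revenue, uniformly in $k$.

*2) Dynamic Pricing with a Fixed Initial Stock:* Fixed prices lose $O(\sqrt T)$ against the fluid bound [5]. Adaptive prices lose $O(\log T)$ [6], and this order is unavoidable [7]. For $n$ resource types and paid one-step upgrades, Jaillet et al. [8] obtain regret $O(n\log T)$. In these models all goods are present at the start, so the planar structure is absent.

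*3) Allocation with Random Replenishment:* Vera et al. [9] treat finitely many request types. The closest result for continuous types that we know is by Chen et al. [10]. They obtain regret $O(\log^2T)$ under a non-degeneracy condition by first accumulating stock and then releasing it, and our safety stocks are a two-dimensional relative of that scheme. Their model allows general resource consumption and unknown distributions, whereas ours has nested substitution and known distributions. In our model we obtain $O(\log T)$ for fixed $k$ even when the fluid problem is degenerate. We also obtain the dependence on $k$, with matching lower bounds in balanced, evenly graded markets.

*4) Planar Matching and Monotone Arrays:* Up-right matching was introduced in [11]. Among $N$ random points, $\Theta(\sqrt N\log^{3/4}N)$ remain unmatched [12]–[14]. We use the upper bound as a cited result, and Lemma 6(b) is a lattice version of Shor's construction [12]. Kanoria [15] also treats time as a spatial coordinate in dynamic matching. In these problems the arrivals are not controlled by prices. Geometric rectangles, and perturbation by arrays monotone in both coordinates, are ideas we take from bivariate isotonic regression [16], [17]. That problem is offline.

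*5) Control Costs and Log-Probabilities:* Lemma 5 is modeled on the variational formula for Brownian motion of Boué and Dupuis [18] (see also [19]), and on Maurey's use of convexity for non-Gaussian product measures [20]. Here the noise is sparse, its law depends on the control, and the law of the supply cannot be changed.

### B. Notations

We write $[n]=\{1,\dots,n\}$, and $e_j$ is the $j$th unit vector. Logarithms are natural. The positive constants $c,C$, and those implicit in $O$, $\Theta$ and $\asymp$, depend only on the number $\beta$ in Assumption 1.

The elements of $\mathcal G=[T]\times[k]$ are called *cells* and are ordered coordinatewise. The letter $L$ always denotes a *lower set*, meaning a possibly empty set that contains every cell below any of its cells. For $z\in\mathbb R^{\mathcal G}$, we write $z_t\in\mathbb R^k$ for its entries at time $t$ and $z(E)$ for its sum over $E$. Its Euclidean norm is $\|z\|$ and its $\ell_1$ norm is $\|z\|_1$. For a rectangle $B=I\times J$, where $I$ and $J$ are intervals, put
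$$n_B=\frac{|B|}{k},\qquad \Lambda_B=\log^{3/4}\big(2+\min(|J|,n_B)\big),\qquad \|z\|_B=\max_L|z(L\cap B)| .$$

## II. Problem Formulation

### A. Supply and Consumer Types

We use a stationary case of the model in [1], with $T\ge8$, $k\ge1$ and no initial stock. At the start of period $t$, the seller receives $X_{t,j}\sim\mathrm{Bernoulli}(\rho_j)$ goods of variety $j$. Unsold goods remain in stock.

One consumer then arrives and stays for that period only. Her flexibility level $j_t$ equals $j$ with probability $g_j$. Given $j_t=j$, her valuation $\theta_t$ has a continuous positive density $\pi_j$ on $[0,1]$, with distribution function $\Pi_j$. She obtains $\theta_t$ from one good of any variety $l\le j$, and nothing from other varieties. All supply variables and all consumers' types are mutually independent.

The virtual valuation and the revenue curve of level $j$ are
$$w_j(\theta)=\theta-\frac{1-\Pi_j(\theta)}{\pi_j(\theta)},\qquad R_j(u)=u\,\Pi_j^{-1}(1-u).$$
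They satisfy $R_j'(u)=w_j(\Pi_j^{-1}(1-u))$, $R_j'(0)=1$ and $R_j(0)=R_j(1)=0$.

**Assumption 1.** For some $\beta\ge1$:

1. $g_j,\rho_j\in[1/(\beta k),\ \beta/k]$ for all $j$.
2. Each $R_j$ is twice continuously differentiable, and $1/\beta\le-R_j''\le\beta$ on $[0,1]$.
3. $w_j(\theta)$ is non-decreasing in $j$ for every $\theta$.

Part 3 is the weak form of the hazard rate ordering used in [1]. Assumption 1 is in force throughout.

### B. Mechanisms

Each consumer reports a valuation and a flexibility level. As in [1], she cannot overstate her level. Using the history so far, the mechanism may give her a good in stock that suits her report, and it charges a payment. Her utility is her value minus her payment. Let $\mathrm{OPT}$ be the largest expected revenue of a Bayesian incentive compatible (BIC) and individually rational (IR) mechanism.

### C. Fluid Benchmark and Revenue Loss

The fluid problem is
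$$\mathrm{FL}=\max_{u\in[0,1]^k}\Big\{\sum_j g_jR_j(u_j)\ :\ \sum_{l\le j}g_lu_l\le\sum_{l\le j}\rho_l\ \text{ for all } j\Big\}. \tag{1}$$
Let $\bar u$ be its unique solution. The *shadow prices* are $\mu_j=R_j'(\bar u_j)$, and their range is $\sigma=\mu_1-\mu_k$. We also regard $\mu$ and $\rho$ as arrays on $\mathcal G$ that are constant in time. Our object of study is the *revenue loss*
$$\Delta=T\cdot\mathrm{FL}-\mathrm{OPT}.$$

**Lemma 1.** *We have $1>\mu_1\ge\dots\ge\mu_k\ge0$, and $\beta^{-4}\le\bar u_j\le\beta/(1+\beta)$ for all $j$.*

*Proof.* See Appendix A.

**Definition 1.** A market is *balanced* if $g_j\bar u_j=\rho_j$ for all $j$. It is *evenly graded* if $\mu_j-\mu_{j+1}\ge\sigma/(\beta k)$ for all $j<k$. In particular, a market with equal shadow prices is evenly graded.

## III. Characterization of the Revenue Loss

### A. Virtual Surplus

The *virtual surplus* of an allocation is the sum of $w_{j_t}(\theta_t)$ over the consumers served. The next lemma is the reduction of [1], restated under Assumption 1.

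**Lemma 2.** *$\mathrm{OPT}$ equals the largest expected virtual surplus of a feasible non-anticipating allocation policy. It is attained by posting, in each period, prices that are non-increasing in the flexibility level.*

*Proof.* See Appendix B.

Let $\mathrm{OPT}^\circ$ be the expected maximum virtual surplus when all arrivals and types are known in advance. Goods still cannot be allocated before they arrive. The *clairvoyant loss* $\Delta^\circ=T\cdot\mathrm{FL}-\mathrm{OPT}^\circ$ satisfies $\Delta^\circ\le\Delta$.

### B. Upper Bounds from Admission Policies

An *admission policy* chooses $u_t\in[0,1]^k$ before period $t$, and admits the consumer if $1-\Pi_{j_t}(\theta_t)\le u_{t,j_t}$. Let $D_{t,j}$ indicate that a consumer of level $j$ is admitted at time $t$. Let $\mathcal F_t$ be the finite $\sigma$-field generated by $(D_s,X_s)_{s\le t}$. We require $u$ to be *predictable*, meaning that $u_t$ is $\mathcal F_{t-1}$-measurable.

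An admitted consumer receives an acceptable good of the highest index in stock. If there is none, she is *stranded*. Define
$$\eta_t=D_t-X_t-\mathbb E[D_t-X_t\mid\mathcal F_{t-1}],\qquad \Phi(z)=\max_L z(L)-\langle\mu,z\rangle .$$
Since $\Phi(z)=\max_L\langle\mathbf 1_L-\mu,z\rangle$, the function $\Phi$ is subadditive and $\Phi(z)\le\|z\|_1$.

**Lemma 3.** *Let $d$ be a predictable real array, and let $u_{t,j}$ be the point of $[0,1]$ nearest to $\bar u_j+d_{t,j}/g_j$. Under this policy,*
$$\Delta\le\mathbb E\big[\Phi(\eta+d)+Ck\|d\|^2\big].$$

*Proof.* See Appendix C.

### C. Lower Bounds from Random Shadow Prices

Let $Y=\rho-X$ be the supply shortfall. Call a random array $h$ *admissible* if it is a function of $X$, and $\mu+h$ is non-negative and non-increasing in both coordinates.

**Lemma 4.** *In a balanced market, every admissible $h$ satisfies*
$$\Delta^\circ\ge\mathbb E\langle h,Y\rangle-\frac{\beta^2}{2k}\mathbb E\|h\|^2 .$$
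*Consequently, if $\mathbb E\langle h,Y\rangle\ge cM$ and $\mathbb E\|h\|^2\le CkM$ for some $M>0$, then $\Delta^\circ\ge c'M$, where $c'>0$ depends only on $c,C,\beta$.*

*Proof.* See Appendix D.

## IV. Solution to the Admission Control Problem

We build the array $d$ of Lemma 3 from two parts. A feedback term keeps the fluctuations in each rectangle near their typical size. Safety stocks then absorb fluctuations of that size.

### A. A Feedback Inequality

Let $\zeta\in\mathbb R^{\mathcal G}$ have independent entries, each the difference of two independent Poisson variables of mean $2\beta/k$. Put $K=4e^{4\beta}$.

**Lemma 5.** *Let $\Psi:\mathbb R^{\mathcal G}\to[0,\infty)$ be convex and $1$-Lipschitz for $\|\cdot\|_1$. There are rules $f_t=f_t(x_1,\dots,x_{t-1})\in\mathbb R^k$ such that, under every admission policy, the process $x_t=\eta_t+f_t$ satisfies*
$$\mathbb E\big[\Psi(x)+k\|f\|^2\big]\le-C\log\mathbb P\big(\Psi(K\zeta)=0\big).$$

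*Proof.* See Appendix E.

The constant does not depend on $T$, $k$ or $\Psi$. Thus $N$ independent convex requirements, each met by $K\zeta$ with probability at least $1/2$, cost only $O(N)$ in total.

### B. Fluctuations in a Rectangle

**Lemma 6.** *Let $B$ be a rectangle.*

*(a) $\mathbb E\|\zeta\|_B\le C\Lambda_B\sqrt{n_B}$.*

*(b) If the market is balanced and $n_B\ge1$, there is a random lower subset $S_B$ of the ordered set $B$, determined by $X$, such that $\mathbb E\,Y(S_B)\ge c\Lambda_B\sqrt{n_B}$.*

*Proof.* See Appendix F.

### C. Safety Stocks

**Definition 2.** A *relay system* is a family $\mathcal B$ of disjoint rectangles, together with rectangles $B^-$ and $B^+$ for each $B\in\mathcal B$, such that:

1. Every cell of $B^-$ is $\le$ every cell of $B$, and every cell of $B$ is $\le$ every cell of $B^+$.
2. All times in $B^+$ are strictly later than all times in $B$.
3. $|B^\pm|\ge|B|/36$.
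4. Each cell lies in $B^-$ for at most two $B$, and in $B^+$ for at most two $B$.

The seller saves stock in $B^-$, where every good is usable by every consumer of $B$. It releases the remainder in $B^+$, where every consumer can use it. Let $\omega_B$ be the maximum minus the minimum of $\mu$ on $B^-\cup B\cup B^+$. Let $\mathcal R$ be the set of cells not covered by $\mathcal B$.

**Lemma 7.** *Every relay system satisfies*
$$\Delta\le C\Big[\frac{|\mathcal R|}{k}+\sum_{B\in\mathcal B}\big(\Lambda_B^2+\omega_B\Lambda_B\sqrt{n_B}\big)\Big]. \tag{2}$$

*Proof.* See Appendix G.

The term $\Lambda_B^2$ pays for distorting prices. The term containing $\omega_B$ pays for releasing stock where its shadow price is lower.

## V. The Loss of the Optimal Mechanism

Put
$$\kappa=\min(k,T),\qquad m=(\sigma^2T)^{1/3},\qquad \Gamma=\min(\kappa,m)\big(1+|\log(\kappa/m)|\big),$$
with $\Gamma=0$ when $\sigma=0$.

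**Theorem 1.** *Consider the model of Section II under Assumption 1.*

*(i) Every market satisfies $\Delta\le C\big(\log T\,\log^{5/2}(e\kappa)+\Gamma\big)$.*

*(ii) Every balanced market satisfies $\Delta^\circ\ge c\log T\,\log^{5/2}(e\kappa)$.*

*(iii) Every balanced, evenly graded market also satisfies $\Delta^\circ\ge c\,\Gamma$. In such a market, therefore,*
$$\Delta\asymp\Delta^\circ\asymp\log T\,\log^{5/2}(e\kappa)+\Gamma .$$

*Proof.* See Appendix H.

**Remark 1.** Since $m\le T^{1/3}$, part (i) gives $\Delta\le C\min(k,T^{1/3})\log T$ with no non-degeneracy condition on (1). In the markets of part (iii), complete foresight reduces the loss by at most a constant factor.

### A. Example

Let valuations be uniform, so that $R_j(u)=u(1-u)$. For $\gamma\in[0,1]$, take
$$g_j=\frac1k,\qquad \rho_j=\frac{1+\gamma j/k}{4k}.$$
Assumption 1 holds with $\beta=4$. The point $\bar u_j=k\rho_j$ makes every constraint of (1) tight. Its marginal revenues $\mu_j=(1-\gamma j/k)/2$ are non-negative and non-increasing, so it is optimal. The market is balanced and evenly graded, with $\sigma=\gamma(k-1)/(2k)$. Theorem 1 gives the following orders for $\Delta$.

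| Number of varieties | Equal shadow prices ($\gamma=0$) | Graded shadow prices ($\gamma=1$) |
|---|---|---|
| $2\le k\le T^{1/4}$ | $\log T\,\log^{5/2}k$ | $k\log T$ |
| $k=\lceil T^{1/3}\rceil$ | $\log^{7/2}T$ | $T^{1/3}$ |
| $k\ge T^{1/2}$ | $\log^{7/2}T$ | $T^{1/3}\log T$ |

For $\gamma=0$ we have $\mathrm{FL}=3/16$ for every $k$, so the first column of orders isolates the cost of variety. By the last entry and Remark 1, for each $\beta\ge4$ the worst loss over all $k$ and all markets satisfying Assumption 1 is $\Theta(T^{1/3}\log T)$.

## VI. Conclusion

For stationary markets satisfying Assumption 1, we bounded the loss of the optimal mechanism uniformly in the horizon and the number of varieties. The bound has the exact order when the market is balanced and evenly graded. In those markets, variety costs only polylogarithmically much if all varieties are equally scarce, and as much as $T^{1/3}\log T$ if they are not.

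Several questions remain. Our feedback rule is defined by a dynamic program, and we do not claim that it can be computed efficiently. The difference $\mathrm{OPT}^\circ-\mathrm{OPT}$ may have smaller order than either loss. It would also be of interest to treat very unequal arrival rates and consumers who can wait.

## Appendix A: Proof of Lemma 1

Let $\nu_j\ge0$ be Lagrange multipliers for the linear constraints in (1), and put $\tilde\mu_j=\sum_{l\ge j}\nu_l$. Then $\bar u_j$ maximizes $R_j(u)-\tilde\mu_ju$ on $[0,1]$.

Let $u^*$ maximize $R_j$. Since $R_j(0)=R_j(1)=0$, the curvature bounds give
$$(u^*)^2/(2\beta)\le R_j(u^*)\le\beta(1-u^*)^2/2 .$$
Hence $\bar u_j\le u^*\le\beta/(1+\beta)$. Since $R_j'(0)=1$, the curvature bounds also give
$$(1-\tilde\mu_j)^+/\beta\le\bar u_j\le\beta(1-\tilde\mu_j)^+ .$$

If $\tilde\mu_1>0$, let $i$ be the first index with $\nu_i>0$. Then $\tilde\mu_1=\dots=\tilde\mu_i$ and constraint $i$ is tight, so
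$$\frac{i}{\beta k}\le\sum_{l\le i}g_l\bar u_l\le\frac{i\beta^2}{k}(1-\tilde\mu_1)^+ .$$
Thus $1-\tilde\mu_1\ge\beta^{-3}$, which also holds if $\tilde\mu_1=0$. It follows that $\bar u_j\ge\beta^{-4}$ for all $j$. Each $\bar u_j$ is therefore interior, and $\mu_j=\tilde\mu_j$. ∎

## Appendix B: Proof of Lemma 2

The expected revenue of a BIC and IR mechanism is at most its expected virtual surplus. This is the envelope argument of [2], carried out for this model in [1, Lemma 2 and Appendix A]. It uses no hazard rate condition.

Conversely, let $V_t(y)$ be the optimal expected virtual surplus after period $t$ when stock $y$ is left over. With current stock $y$, define
$$c_{t,j}=\min\{V_t(y)-V_t(y-e_l):\ l\le j,\ y_l\ge1\},$$
where $\min\emptyset=\infty$. By dynamic programming, it is optimal to serve a consumer of level $j$ exactly when $w_j(\theta)\ge c_{t,j}$, using a minimizing variety.

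Each $w_j$ is continuous and increasing, so this rule is implemented by the price $\min\{\theta:w_j(\theta)\ge c_{t,j}\}$. The price is non-increasing in $j$, because $c_{t,j}$ is non-increasing and $w_j$ is non-decreasing in $j$. Understating flexibility therefore never helps, and the mechanism is truthful and IR after every history.

A price that level $j$ accepts with probability $u$ earns $R_j(u)=\int_0^uR_j'$. This equals the expected virtual surplus it generates. ∎

## Appendix C: Proof of Lemma 3

**Step 1: At most $\max_L(D-X)(L)$ consumers are stranded.** We first recall why the greedy rule produces a maximum matching of admitted consumers to goods.

Take a maximum matching that agrees with the greedy rule before time $t$. If the greedy rule strands consumer $t$, so does this matching. Otherwise, let $a$ be her greedy good, and let $a'$ be her good in the matching, if she has one. Give her $a$. If a later consumer held $a$, give that consumer $a'$ when it exists. This is feasible because $a'$ has arrived by time $t$ and its index is at most that of $a$. The matching does not shrink, and it now agrees with the greedy rule through time $t$. By induction, the greedy matching is maximum.

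By the deficiency form of Hall's theorem, the number stranded is the maximum, over sets $E$ of admitted consumers, of $|E|$ minus the number of goods that some member of $E$ can use. Let $L$ be the lower set generated by the cells of $E$. The number of such goods is $X(L)$, and $|E|\le D(L)$.

**Step 2: The loss.** Put $\hat d_{t,j}=g_j(u_{t,j}-\bar u_j)$. The admitted consumers have expected total virtual valuation $\mathbb E\sum_{t,j}g_jR_j(u_{t,j})$, and
$$g_jR_j(u_{t,j})\ge g_jR_j(\bar u_j)+\mu_j\hat d_{t,j}-Ck\hat d_{t,j}^{\,2}.$$
Each stranded consumer has virtual valuation at most $1$.

The array $D-X-\eta-\hat d$ has entries $g_j\bar u_j-\rho_j$. By the constraints in (1), its sum over every lower set is non-positive. Using Lemma 2, Step 1 and $\mathbb E\langle\mu,\eta\rangle=0$, we obtain
$$\Delta\le\mathbb E\big[\Phi(\eta+\hat d)+Ck\|\hat d\|^2\big].$$

The entry $\hat d_{t,j}$ lies between $0$ and $d_{t,j}$. By Lemma 1, it differs from $d_{t,j}$ only when $|d_{t,j}|\ge c/k$. Hence $\|\hat d\|\le\|d\|$ and $\Phi(\hat d-d)\le\|\hat d-d\|_1\le Ck\|d\|^2$. Subadditivity of $\Phi$ finishes the proof. ∎

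## Appendix D: Proof of Lemma 4

Put $p=\mu+h$. A consumer served at cell $(t,j)$ receives a good from a cell where $p$ is at least $p_{t,j}$. Since $p\ge0$, every feasible allocation has virtual surplus at most
$$\sum_t\big(w_{j_t}(\theta_t)-p_{t,j_t}\big)^++\langle p,X\rangle .$$
Types are independent of $X$. Given $X$ and $j_t=j$, the $t$th term therefore has mean
$$\max_{u\in[0,1]}\{R_j(u)-p_{t,j}u\}\le R_j(\bar u_j)-p_{t,j}\bar u_j+\tfrac\beta2h_{t,j}^2 ,$$
where we used $R_j'(\bar u_j)=\mu_j$ and $R_j''\le-1/\beta$.

Multiply by $g_j$, sum over the cells, and use $g_j\bar u_j=\rho_j$. This gives
$$\mathrm{OPT}^\circ\le T\cdot\mathrm{FL}-\mathbb E\langle p,Y\rangle+\frac{\beta^2}{2k}\mathbb E\|h\|^2 .$$
The first claim follows because $\mathbb E\langle\mu,Y\rangle=0$.

For $\varepsilon\in[0,1]$, the array $\mu+\varepsilon h$ is a convex combination of $\mu$ and $p$, so $\varepsilon h$ is admissible. Taking $\varepsilon$ to be a small constant gives the second claim. ∎

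## Appendix E: Proof of Lemma 5

Put $\varepsilon=1/(16K^2)$ and $A=16\beta K^2$. Let $\eta^u$ denote the one-period noise when the admission vector is $u\in[0,1]^k$.

**Step 1: One period.** Let $G:\mathbb R^k\to\mathbb R$ be convex and $\varepsilon$-Lipschitz for $\|\cdot\|_1$. We claim that
$$\min_{f\in\mathbb R^k}\Big\{\frac{k}{2A}\|f\|^2+\sup_u\mathbb E\,G(f+\eta^u)\Big\}\le-\log\mathbb E\,e^{-G(K\zeta_1)} . \tag{3}$$

We may assume $G(0)=0$. Take a subgradient $v$ of $G$ at $0$, and put $H(z)=G(z)-\langle v,z\rangle$. Then $|v_j|\le\varepsilon$, the function $H$ is convex, and $0\le H(z)\le2\varepsilon\|z\|_1$. Define
$$\Sigma=\sum_{z\in\{0,1\}^k\setminus\{0\}}(\beta/k)^{\|z\|_1}\big[H(Kz)+H(-Kz)\big].$$

*The left side of (3).* Choose $f=-Av/k$, so that $|f_j|\le\beta/k$. Write $f+\eta^u=D-X+r$, where $D$ and $X$ now denote one period's admissions and supply. The vector $r$ is deterministic and satisfies $|r_j|\le2\beta/k$. We have
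$$f+\eta^u=\frac1K(KD)+\frac1K(-KX)+\sum_j\frac{|r_j|}{K}\big(K\operatorname{sgn}(r_j)e_j\big).$$
The weights sum to at most $(2+2\beta)/K\le1$, and $H(0)=0$. Also $\mathbb P(D=e_j)\le\beta/k$ and $\mathbb P(X=z)\le(\beta/k)^{\|z\|_1}$. Convexity and $H\ge0$ therefore give, for every $u$,
$$\mathbb E\,H(f+\eta^u)\le(\Sigma+\Sigma+2\Sigma)/K=e^{-4\beta}\Sigma .$$
Since $\mathbb E\eta^u=0$, the left side of (3) is at most
$$-\frac{A}{2k}\|v\|^2+e^{-4\beta}\Sigma . \tag{4}$$

*The right side of (3).* By the Cauchy–Schwarz inequality, it is at least
$$-\tfrac12\log\mathbb E\,e^{-2K\langle v,\zeta_1\rangle}-\tfrac12\log\mathbb E\,e^{-2H(K\zeta_1)} .$$
Since $|2Kv_j|\le1$, and $\cosh y-1\le y^2$ for $|y|\le1$,
$$\tfrac12\log\mathbb E\,e^{-2K\langle v,\zeta_1\rangle}=\frac{2\beta}{k}\sum_j\big(\cosh(2Kv_j)-1\big)\le\frac{A}{2k}\|v\|^2 .$$
Next, the inequalities $-\log y\ge1-y$, $\ 1-e^{-y}\ge ye^{-y}$ and $4\varepsilon K\le\log2$ give
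$$-\tfrac12\log\mathbb E\,e^{-2H(K\zeta_1)}\ge\mathbb E\big[H(K\zeta_1)e^{-2H(K\zeta_1)}\big]\ge\mathbb E\big[H(K\zeta_1)2^{-\|\zeta_1\|_1}\big].$$
For $z\in\{0,1\}^k$ and either sign, $\mathbb P(\zeta_1=\pm z)\ge e^{-4\beta}(2\beta/k)^{\|z\|_1}$. The last expectation is therefore at least $e^{-4\beta}\Sigma$. So the right side of (3) is at least (4), which proves the claim.

**Step 2: Backward induction.** Write $x_{<t}=(x_1,\dots,x_{t-1})$. Set $G_T=\varepsilon\Psi$ and
$$G_{t-1}(x_{<t})=\min_f\Big\{\frac{k}{2A}\|f\|^2+\sup_u\mathbb E\,G_t(x_{<t},f+\eta^u)\Big\}.$$
Each $G_t$ is non-negative and $\varepsilon$-Lipschitz. It is also convex, because expectations, suprema and partial minimization preserve convexity. The minimum is attained by coercivity. Let $f_t(x_{<t})$ be the minimizer.

Under any admission policy, $\eta_t$ given $\mathcal F_{t-1}$ has the law of some $\eta^u$. Hence $G_t(x_1,\dots,x_t)+\frac{k}{2A}\sum_{s\le t}\|f_s\|^2$ is a supermartingale, and
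$$\mathbb E\Big[\varepsilon\Psi(x)+\frac{k}{2A}\|f\|^2\Big]\le G_0 .$$
By (3), $e^{-G_{t-1}(x_{<t})}\ge\mathbb E\,e^{-G_t(x_{<t},K\zeta_t)}$ for every value of $x_{<t}$. Iterating gives
$$e^{-G_0}\ge\mathbb E\,e^{-\varepsilon\Psi(K\zeta)}\ge\mathbb P\big(\Psi(K\zeta)=0\big).$$
The last two displays prove the lemma. ∎

## Appendix F: Proof of Lemma 6

### Part (a)

We use two published results.

- *Up-right matching* [13], [14]. Give independent fair signs to $N\ge2$ independent uniform points of the unit square. A maximum matching of negative points to positive points that dominate them leaves $O(\sqrt N\log^{3/4}N)$ points unmatched in expectation.
- *Mean central limit theorem* [21]. A sum of independent centered variables $\xi_i$, with total variance $\nu$, is within $L^1$-Wasserstein distance $\nu^{-1}\sum_i\mathbb E|\xi_i|^3$ of $\mathcal N(0,\nu)$.

A difference of two independent Poisson variables of equal mean can be split into arbitrarily many i.i.d. summands. By the second result, it can be coupled with a centered Gaussian of the same variance at expected distance at most $1$.

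Consider a uniform Poisson process of total intensity $n$ on $[0,1]\times[M]$, with independent fair signs. Let $Z(n,M)$ be the expected maximum absolute signed count of a lower set. Grouping points by period gives
$$\mathbb E\|\zeta\|_B\le Z(4\beta n_B,|J|).$$

Realize the $M$ rows as horizontal strips of the unit square. A lower set contains the partner of each of its matched positive points, so its signed count is at most the number of unmatched points. Using symmetry of the signs and averaging over the Poisson number of points, we get
$$Z(n,M)\le C\sqrt n\log^{3/4}(2+n). \tag{5}$$

Now let $n\ge M^6$. Cut each row into $M^2$ equal segments, each of intensity $\nu=n/M^3\ge1$. Round the endpoint of a lower set in each row down to a segment boundary. The result is again a lower set.

By Doob's inequality, the largest absolute partial sum in one segment has fourth moment at most $C\nu^2$. The expected maximum rounding error is therefore at most $M(CM^2\nu^2)^{1/4}\le C\sqrt n$. Replacing the $M^3$ segment sums by independent Gaussians changes the expected maximum by at most $M^3\le\sqrt n$.

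Thus, for every $n\ge M^6$, the ratio $Z(n,M)/\sqrt n$ is within $C$ of a number that depends only on $M$. Comparing with $n=M^6$ and applying (5) there gives
$$Z(n,M)\le C\sqrt n\log^{3/4}(2+M).$$
For $n<M^6$, this bound follows directly from (5). Taking the smaller of the two bounds proves (a).

### Part (b)

In a balanced market, Lemma 1 gives $\rho_j\le\beta/(1+\beta)$. For a fixed set $Q$ of cells, $Y(Q)$ is therefore centered with variance $\nu\asymp|Q|/k$. Its fourth moment is at most $3\nu^2+\nu$. Hölder's inequality gives
$$\mathbb E\,Y(Q)^+=\tfrac12\mathbb E|Y(Q)|\ge c\sqrt{|Q|/k}\qquad\text{whenever }|Q|\ge k . \tag{6}$$

Put $s=\min(|J|,n_B)$, and note that $|I|,|J|\ge s$. If $s$ is below a large absolute constant, take $S_B=B$ when $Y(B)>0$ and $S_B=\emptyset$ otherwise. Then (6) suffices.

For large $s$, identify the cells of $B$ with the centers of a regular $|I|\times|J|$ subdivision of the unit square. Put $r=\lfloor\frac14\log_8s\rfloor$ and $\alpha=1/(4\sqrt r)$.

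**Step 1: Construction.** Start from $F_0(\xi)=1-\xi$. At stage $i=0,\dots,r-1$, divide $[0,1]$ into intervals of length $\lambda=8^{-i}$. The function $F_i$ is affine on each of them. Call such an interval $P$ *active* if $|F_i'+1|\le1/2$ on it.

For an active $P$, inspect the set $Q_P$ of cells in the region
$$\{(\xi,y):\ \xi\text{ is in the middle half of }P,\ \ |y-F_i(\xi)|\le\alpha\lambda/8\}.$$
On $P$, set $F_{i+1}(\xi)=F_i(\xi)\pm\alpha\operatorname{dist}(\xi,\partial P)$, with the plus sign exactly when $Y(Q_P)>0$. On inactive intervals, set $F_{i+1}=F_i$.

All slopes stay in $[-7/4,-1/4]$. Hence the cells below the graph of $F_r$ form a lower subset of $B$, which we take as $S_B$.

**Step 2: Later stages do not disturb earlier ones.** Over the middle half of $P$, stage $i$ moves the curve by at least $\alpha\lambda/4$. All later stages together move it by at most $\alpha\lambda/14$. Each later region lies within $\alpha\lambda/64$ of the curve at its own stage.

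Since $1/14+1/64<1/8$, all inspected regions are disjoint. For the same reason, $Q_P\subseteq S_B$ if $Y(Q_P)>0$, and $Q_P\cap S_B=\emptyset$ otherwise.

Given the earlier inspections, the entries in $Q_P$ thus have their original law. Given all inspections, $S_B$ is determined and the uninspected entries have mean zero. Therefore
$$\mathbb E\,Y(S_B)=\mathbb E\sum_{i<r}\ \sum_{P\text{ active at stage }i}Y(Q_P)^+ . \tag{7}$$

**Step 3: Each stage contributes.** The increment $F_{i+1}'-F_i'$ is bounded by $\alpha$. It has integral zero on every interval of stage $i$, and $F_i'$ is constant there. Hence, for every realization,
$$\int_0^1(F_i'+1)^2\le r\alpha^2=1/16 .$$
By Chebyshev's inequality, at least $3/(4\lambda)$ intervals are active at stage $i$.

We have $F_i(0)=1$ and $F_i(1)=0$. The slope bounds then give $\lambda/16\le F_i\le1-\lambda/16$ on the middle half of $P$, so each region lies inside the square. It has width $\lambda/2$ and vertical thickness $\alpha\lambda/4$, where $\lambda\ge s^{-1/4}$. For large $s$, it follows that
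$$|Q_P|\ge\alpha\lambda^2|B|/32\ge k .$$
By (6), applied conditionally, every stage contributes at least $c\sqrt{\alpha n_B}$ to (7). The total is at least $cr^{3/4}\sqrt{n_B}\ge c'\Lambda_B\sqrt{n_B}$. ∎

## Appendix G: Proof of Lemma 7

**Step 1: The policy.** By Lemma 6(a), we can choose $s_B=C_1\Lambda_B\sqrt{n_B}$ with $s_B\ge2K\,\mathbb E\|\zeta\|_B$, where $C_1$ depends only on $\beta$. Define
$$\Psi(z)=\sum_{B\in\mathcal B}(\|z\|_B-s_B)^+ .$$
This function is convex. It is $1$-Lipschitz for $\|\cdot\|_1$ because the rectangles are disjoint. Markov's inequality and independence give $\mathbb P(\Psi(K\zeta)=0)\ge2^{-|\mathcal B|}$. Lemma 5 provides $f$ and $x=\eta+f$ such that, under every admission policy,
$$\mathbb E\big[\Psi(x)+k\|f\|^2\big]\le C|\mathcal B|\le C'\sum_B\Lambda_B^2 . \tag{8}$$

Let $y_B$ be the point of $[-s_B,s_B]$ nearest to $x(B)$. Set
$$r_B=-s_B\frac{\mathbf 1_{B^-}}{|B^-|}+(s_B-y_B)\frac{\mathbf 1_{B^+}}{|B^+|},\qquad d=f+\sum_Br_B .$$
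The value $y_B$ is known before $B^+$ begins. These formulas therefore define a predictable array $d$, period by period, and we run the policy of Lemma 3 with it. Parts 3 and 4 of Definition 2 give
$$k\Big\|\sum_Br_B\Big\|^2\le C\sum_B\frac{s_B^2}{n_B}\le C'\sum_B\Lambda_B^2 . \tag{9}$$

**Step 2: One rectangle.** Put $z=x\mathbf 1_B+r_B$ and $\delta_B=(\|x\|_B-s_B)^+$, so that $|x(B)-y_B|\le\delta_B$. Every lower set $L$ satisfies $z(L)\le\delta_B$, by the following three cases.

- If $L$ misses $B$, it misses $B^+$, and $z(L)\le0$.
- If $L$ meets $B$ but misses $B^+$, it contains $B^-$, and $z(L)=x(L\cap B)-s_B\le\delta_B$.
- If $L$ meets $B^+$, it contains $B^-\cup B$. Since $s_B-y_B\ge0$, we get $z(L)\le x(B)-y_B\le\delta_B$.

Let $\mu_0\in[0,1]$ be the minimum of $\mu$ on $B^-\cup B\cup B^+$. On $B$ we have $\mu-\mu_0=\int_0^{\omega_B}\mathbf 1_{\{\mu>\mu_0+\tau\}}\,d\tau$, and each set $\{\mu>\mu_0+\tau\}$ is a lower set. Also $z(\mathcal G)=x(B)-y_B$ and $\|r_B\|_1\le3s_B$. Therefore
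$$|\langle\mu,z\rangle|\le\mu_0\delta_B+\omega_B\|x\|_B+3\omega_Bs_B\le2\delta_B+4\omega_Bs_B .$$
Hence $\Phi(x\mathbf 1_B+r_B)\le3\delta_B+4\omega_Bs_B$.

**Step 3: Summation.** We have $\eta+d=x\mathbf 1_{\mathcal R}+\sum_B(x\mathbf 1_B+r_B)$. By subadditivity,
$$\Phi(\eta+d)\le\|x\mathbf 1_{\mathcal R}\|_1+3\Psi(x)+4\sum_B\omega_Bs_B .$$
Since $\mathbb E|\eta_{t,j}|\le4\beta/k$ and $|f_{t,j}|\le1/k+kf_{t,j}^2$, the first term has mean at most $C|\mathcal R|/k+k\,\mathbb E\|f\|^2$. Lemma 3, together with (8) and (9), now gives (2). ∎

## Appendix H: Proof of Theorem 1

For $0<z\le\kappa$, put $\ell(z)=\log(e\kappa/z)\ge1$ and $\psi(z)=z\,\ell(z)$. Set $\psi(0)=0$, and $\psi(z)=\kappa$ for $z>\kappa$. The function $\psi$ is non-decreasing. Write $\ell_*=\log(e\kappa)$.

### Part (i)

**Step 1: Partitions of an interval.** Given integers $N,W\ge1$, put $\varphi(i)=\min(W,i,N+1-i)$. Partition $[N]$ from left to right, giving length $\lceil\varphi(i)/2\rceil$ to the interval that starts at $i$. Call this partition $\mathcal P(N,W)$.

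Its first and last intervals are singletons, and all lengths are at most $W$. Since $\varphi$ is a $1$-Lipschitz function with positive integer values, adjacent intervals have lengths within a factor $6$, and
$$\varphi(i)/3\le|J|\le2\varphi(i)\qquad\text{for all } i\in J\in\mathcal P(N,W). \tag{10}$$

**Step 2: The relay system.** Partition time by $\mathcal P(T,T)$. For each interval $I$ other than the first and last, let $I^-$ and $I^+$ be its left and right neighbors. For a real number $q=q(I)\in[1,\kappa]$ chosen below, partition the levels by $\mathcal P(k,\lceil k/q\rceil)$. Discard every interval containing a level $j$ with $\min(j,k+1-j)<k/T$.

For each remaining $J$, put $B=I\times J$ and $B^\pm=I^\pm\times J^\pm$. Here $J^\pm=J$ if $J$ is a singleton. Otherwise $J^-$ and $J^+$ are the neighbors of $J$ in the same partition, whether discarded or not.

Parts 1–3 of Definition 2 hold by construction. For part 4, a cell of $B^+$ determines $I$, hence the partition of the levels, and hence $J^+$. This leaves at most two choices of $J$. The same argument applies to $B^-$.

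By (10), at most $6k/T$ levels are discarded for each $I$. Including the first and last periods gives $|\mathcal R|\le8k$.

**Step 3: One time interval.** The number of retained intervals is the sum, over retained levels, of the reciprocal length of the interval containing that level. By (10), it is at most $C(q+\ell_*)$.

Each rectangle has $|J|\le2k/q$ and $n_B\le2|I|/q$, so $\Lambda_B\le C\ell(q)^{3/4}$. Each gap $\mu_j-\mu_{j+1}$ enters at most three of the numbers $\omega_B$, so their sum is at most $3\sigma$. With $z=(\sigma^2|I|)^{1/3}$, the contribution of $I$ to (2) is therefore at most
$$C\big[\ell_*^{5/2}+q\,\ell(q)^{3/2}+z^{3/2}q^{-1/2}\ell(q)^{3/4}\big]. \tag{11}$$

We choose $q$ as follows.

- If $z=0$, take $q=1$.
- If $0<z<\kappa$, take $q=\max(1,z\,\ell(z)^{-1/2})$. Then $\ell(q)\le\min(\ell_*,2\ell(z))$, so (11) is at most $C[\ell_*^{5/2}+z\,\ell(z)]$.
- If $z\ge\kappa$, then $\kappa=k$, because $z\le T^{1/3}<T$. Take $q=k$. Every $J$ is now a singleton and every $\omega_B$ vanishes, so the contribution to (2) is at most $Ck$.

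In all cases the contribution is at most $C[\ell_*^{5/2}+\psi(z)]$.

**Step 4: Summation over time.** By (10), for each $i\ge0$ only a bounded number of time intervals have length in $(2^{-i-1}T,2^{-i}T]$. Hence
$$\Delta\le C\ell_*^{5/2}\log T+C\sum_{i\ge0}\psi(2^{-i/3}m).$$
The sum is zero if $m=0$. It is $O(m\log(e\kappa/m))$ if $0<m\le\kappa$, and $O(\kappa\log(em/\kappa))$ if $m>\kappa$. In each case it is $O(\Gamma)$.

### Part (ii)

For $a\ge0$, let $I_a=\{2^a,\dots,2^{a+1}-1\}$. Consider all rectangles $B_{ab}=I_a\times I_b$ contained in $\mathcal G$. For each of the $O(\log T)$ integers $s$ with $k\le2^s\le kT$, use Lemma 6(b) to define
$$L_s=\bigcup_{a+b<s}B_{ab}\ \cup\bigcup_{a+b=s}S_{B_{ab}} .$$
A cell below a cell of $B_{ab}$ lies either in $B_{ab}$ or in a rectangle with smaller index sum. Thus $L_s$ is a lower set, and
$$h=\ell_*^{3/4}\sum_s(k2^{-s})^{1/2}\,\mathbf 1_{L_s}$$
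is admissible.

At most $C\ell_*$ rectangles share an index sum, so $|L_s|\le C2^s\ell_*$. Therefore
$$\|h\|^2\le Ck\,\ell_*^{5/2}\sum_{s,s'}2^{-|s-s'|/2}\le C'k\,\ell_*^{5/2}\log T .$$
The deterministic part of $L_s$ contributes nothing to $\mathbb E\,Y(L_s)$. Since $n_{B_{ab}}=2^{a+b}/k$, Lemma 6(b) gives
$$\mathbb E\langle h,Y\rangle\ge c\,\ell_*^{3/4}\sum_{2^{a+b}\ge k}\Lambda_{B_{ab}} .$$

The last sum is at least $c\,\ell_*^{7/4}\log T$, by the following two cases.

- If $\kappa$ exceeds a large absolute constant, keep the pairs with $2^a\ge\sqrt T$ and $2^b\ge k\kappa^{-1/4}$. There are at least $c\,\ell_*\log T$ of them. Each has $\min(2^b,n_{B_{ab}})\ge\kappa^{1/4}$, and hence $\Lambda_{B_{ab}}\ge c\,\ell_*^{3/4}$.
- Otherwise $\ell_*$ is bounded. Keep the largest $b$, for which $2^b>k/4$, and all $a\ge2$. Since $T\ge8$, there are at least $c\log T$ such pairs.

Lemma 4 with $M=\ell_*^{5/2}\log T$ proves (ii).

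### Part (iii)

By (ii), we may assume $\sigma>0$. In an evenly graded market, a non-negative array $h$ determined by $X$ is admissible if it is non-increasing in time and
$$h_{t,j+1}-h_{t,j}\le\sigma/(\beta k)\qquad\text{for all }t\text{ and }j<k. \tag{12}$$

**Case 1: $m\le4\kappa$.** Put $z=\min(m,\kappa)$ and $\ell=\ell(z)$, so that $\Gamma\asymp z\ell$.

Suppose first that $z<4\sqrt\ell$. If $z\le1$, then $z\ell\le\psi(1)=\ell_*$. If $z>1$, then $\ell\le\ell_*$ and $z\ell\le4\ell_*^{3/2}$. In both situations (ii) gives the claim.

Otherwise, put $q=\lfloor z\ell^{-1/2}/4\rfloor\ge1$, and set
$$W=\Big\lfloor\frac{k}{2q}\Big\rfloor\ge\frac{k}{4q},\qquad \delta=\beta^{-1}\ell^{3/4}\sqrt{q/T}.$$
Cut the first $2qW$ levels into $2q$ consecutive intervals of length $W$, and define $h$ as follows.

- At the $i$th level of each odd-numbered interval, let $h=\delta i/W$ at all times.
- On each even-numbered interval $J$, let $h=\delta\,\mathbf 1_{S_B}$, where $B=[T]\times J$.
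- On the remaining levels, let $h=0$.

Each such $B$ has $n_B\ge T/(4q)$ and $\min(W,n_B)\ge\kappa/z\ge1$. So Lemma 6(b) applies, and $\Lambda_B\ge c\,\ell^{3/4}$.

The array $h$ is non-increasing in time. It satisfies (12), because its increments in $j$ are at most
$$\frac{\delta}{W}\le\frac{4q^{3/2}\ell^{3/4}}{\beta k\sqrt T}\le\frac{z^{3/2}}{\beta k\sqrt T}\le\frac{\sigma}{\beta k}.$$
On the odd-numbered intervals $h$ is deterministic. Therefore
$$\mathbb E\langle h,Y\rangle\ge c\,q\,\delta\,\ell^{3/4}\sqrt{T/q}\ge c'q\,\ell^{3/2},\qquad \|h\|^2\le kT\delta^2\le kq\,\ell^{3/2}.$$
Lemma 4 gives $\Delta^\circ\ge c\,q\,\ell^{3/2}\ge c'z\ell$.

**Case 2: $m>4\kappa$.** Now $\kappa=k$. Let $\mathcal A$ be the set of $a$ with $I_a\subseteq[T]$ and $2^a\ge k^3/\sigma^2$. Then
$$|\mathcal A|\ge3\log_2(m/k)-2\ge c\log(em/k).$$
For $a\in\mathcal A$, each rectangle $B=I_a\times\{j\}$ has $n_B=2^a/k\ge1$. Define
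$$E_a=\{(t,j):t<2^a\}\cup\bigcup_jS_{I_a\times\{j\}},\qquad h=\frac1{4\beta}\sum_{a\in\mathcal A}(k2^{-a})^{1/2}\,\mathbf 1_{E_a}.$$
This array is non-increasing in time. Summing the geometric series gives $0\le h\le\sigma/(\beta k)$, so (12) holds.

Lemma 6(b) gives $\mathbb E\langle h,Y\rangle\ge ck|\mathcal A|$. Since $|E_a|\le2^{a+1}k$,
$$\|h\|^2\le Ck^2\sum_{a,a'\in\mathcal A}2^{-|a-a'|/2}\le C'k^2|\mathcal A| .$$
Lemma 4 gives $\Delta^\circ\ge ck|\mathcal A|\ge c'\Gamma$.

The final statement of the theorem follows from (i), (ii), the bound just proved, and $\Delta^\circ\le\Delta$. ∎

## References

[1] S. Navabi and A. Nayyar, "Optimal dynamic mechanism design with stochastic supply and flexible consumers," arXiv:2007.03007, 2020.

[2] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[3] Y. Yu, X. Chen, and F. Zhang, "Dynamic capacity management with general upgrading," *Operations Research*, vol. 63, 2015.

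[4] M. Hu and Y. Zhou, "Dynamic type matching," arXiv:1811.07048, 2018.

[5] G. Gallego and G. van Ryzin, "Optimal dynamic pricing of inventories with stochastic demand over finite horizons," *Management Science*, vol. 40, 1994.

[6] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Operations Research*, vol. 62, 2014.

[7] Y. Wang and H. Wang, "Constant regret resolving heuristics for price-based revenue management," *Operations Research*, vol. 70, 2022.

[8] P. Jaillet, C. Podimata, A. Vakhutinsky, and Z. Zhou, "When should you offer an upgrade: Online upgrading mechanisms for resource allocation," arXiv:2402.08804, 2024.

[9] A. Vera, A. Arlotto, I. Gurvich, and E. Levin, "Dynamic resource allocation: The geometry and robustness of constant regret," *Mathematics of Operations Research*, 2024.

[10] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan, and Z. Ye, "Online linear programming with replenishment," arXiv:2601.14629, 2026.

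[11] R. M. Karp, M. Luby, and A. Marchetti-Spaccamela, "A probabilistic analysis of multidimensional bin packing problems," in *Proc. 16th ACM Symposium on Theory of Computing*, 1984.

[12] P. W. Shor, "The average-case analysis of some on-line algorithms for bin packing," *Combinatorica*, vol. 6, 1986.

[13] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[14] W. T. Rhee and M. Talagrand, "Exact bounds for the stochastic upward matching problem," *Transactions of the American Mathematical Society*, vol. 307, 1988.

[15] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329, 2021.

[16] S. Chatterjee, A. Guntuboyina, and B. Sen, "On matrix estimation under monotonicity constraints," *Bernoulli*, vol. 24, 2018.

[17] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth, "Isotonic regression in general dimensions," *Annals of Statistics*, vol. 47, 2019.

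[18] M. Boué and P. Dupuis, "A variational representation for certain functionals of Brownian motion," *Annals of Probability*, vol. 26, 1998.

[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 49, 2013.

[20] B. Maurey, "Some deviation inequalities," *Geometric and Functional Analysis*, vol. 1, 1991.

[21] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Annals of Probability*, vol. 38, 2010.
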